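# Convergence Analysis for Factored Matrix Completion with a Dimension-Free Number of Observations per Row

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a first-order method that completes a rectangular low rank matrix through its factors. For an $n\times n$ $\mu$-incoherent matrix of rank $r$ and arbitrary condition number, $O(\mu rn\log(e\mu r/\varepsilon))$ random observations suffice, with high probability, for linear convergence to the exact entries outside an $\varepsilon$ fraction of the rows and columns. The whole matrix is then recovered to relative error $\varepsilon$, and exactly when $\varepsilon<1/n$. A lower bound shows that the sample size is optimal for $1/n\le\varepsilon\le c/\mu$.

## 1 Introduction

Factored first-order methods are a standard tool for recovering a matrix $X^\star\in\mathbb R^{n_1\times n_2}$ of rank $r$ from $m$ random entries. Write $n=\max(n_1,n_2)$. Zheng and Lafferty [1] proved that projected gradient descent on a lifted Burer–Monteiro factor converges linearly when
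$$m\gtrsim \mu r^2\kappa^2 n\max(\mu,\log n),$$
where $\mu$ is the incoherence and $\kappa$ the condition number. Later work with other algorithms reduced this to $m\gtrsim\mu rn\log n$ [2, 3, 4]. With fewer samples some row may be undetermined [5], so this order is optimal for recovering every entry.

That obstruction concerns very few rows, yet these theorems say nothing once it appears. We ask whether linear convergence survives on the rest of the matrix when each row has a bounded number of observations.

We show that it does. The factor $\log n$ can be replaced by $\log(e\mu r/\varepsilon)$, where $\varepsilon$ is the fraction of rows and columns given up. For fixed $\mu$ and $r$, a single sample of $O(n)$ entries therefore recovers a submatrix on 99% of the rows and columns to any precision, whatever the value of $\kappa$. The optimal bound for full recovery is the endpoint $\varepsilon=1/(2n)$.

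Section 2 describes the algorithm. Section 3 states the results, whose proofs are in the appendices. Section 4 discusses earlier work, and Section 5 lists open questions.

## 2 Factorization, Repair, and Gradient Steps

Let $X^\star=U^\star\Sigma^\star V^{\star\top}$ be the rank-$r$ SVD, with largest singular value $\sigma_1^\star$. Lower case letters denote rows of the corresponding matrices, and $|\cdot|$ is the Euclidean norm.

**Definition 1.** $X^\star$ is $\mu$-incoherent if $|u_i^\star|^2\le\mu r/n_1$ and $|v_j^\star|^2\le\mu r/n_2$ for all $i,j$.

We work in the Bernoulli model, where each position belongs to $\Omega$ independently with probability $p$. Given $m$ uniformly chosen entries, put $p=m/(2n_1n_2)$, draw $m'\sim\mathrm{Bin}(n_1n_2,p)$, and keep $m'$ of the entries at random. This simulates the Bernoulli model except with probability $e^{-m/6}$. Define
$$\rho=\frac{\mu r}{n_1\wedge n_2},\qquad \nu=\rho n,\qquad d=\frac p\rho,\qquad \|M\|_\Omega^2=\frac1p\sum_{(i,j)\in\Omega}M_{ij}^2 .$$
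For square matrices, $\nu=\mu r$.

A *line* is a row or a column. Two lines are *neighbors*, written $u\sim v$, if the entry $X^\star_{uv}$ where they cross is observed. Let $\bar d$ be the largest number of neighbors of a line. For a set $\mathcal B$ of lines, $\Pi_{\mathcal B}$ keeps the entries on those lines and zeroes the others. A factor $W$ with $n_1+n_2$ rows has one row $w_v$ per line, and its two blocks are $W_U$ and $W_V$.

Fix
$$\alpha=2^{-12},\qquad\gamma=2^{-31},\qquad K=2^{13},\qquad L=5K,$$
and a sufficiently small universal constant $\beta\in(0,\gamma]$. The letter $C$ denotes universal constants that do not depend on $\beta$.

Each round has a tolerance $\Delta$. It represents the estimate as $W_U\Sigma W_V^\top$, with $\Sigma$ diagonal of order $r$, and uses three operations.

**Clipping.** $\mathrm{Clip}(W)$ replaces each row $w_v$ by a minimizer of $|(w-w_v)\Sigma|$ over $|w|\le2\sqrt\rho$.

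**Repair.** Let $h_\tau$ be the Huber loss, equal to $x^2/2$ for $|x|\le\tau$ and to $\tau|x|-\tau^2/2$ otherwise. For each line $v$ put
$$g_{v,\Delta}(w)=\sum_{u\sim v}h_{\rho\Delta}\big(w\Sigma w_u^\top-X^\star_{uv}\big),\qquad |w|\le2\sqrt\rho .$$
Let $l\ge0$ be the least integer with $2^l\Delta\ge\|\Sigma\|$, and start from $w_v$. For $\Delta'=2^l\Delta,\dots,2\Delta,\Delta$ in turn, take $\lceil8K^2\bar d/d\rceil$ projected gradient steps on $g_{v,\Delta'}$, in the variable $w\Sigma$, with step size $1/(4\rho\bar d)$. Call the result $\hat w_v$.

$\mathrm{Repair}(W,\Delta)$ computes all the $\hat w_v$ from the same $W$. It then replaces $w_v$ by $\hat w_v$ whenever $|(w_v-\hat w_v)\Sigma|>2K\sqrt\rho\,\Delta$.

**Correction.** Truncate the observed entries of $X^\star-W_U\Sigma W_V^\top$ to $[-2L^2\rho\Delta,\,2L^2\rho\Delta]$. Call a line *heavy* if its squared $\Omega$-norm in the truncated matrix exceeds $\beta^{-1/2}\rho\Delta^2$. Zero the heavy lines to obtain $R$.

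Let $\lambda_l=2^{-l}\Delta$ for $0\le l\le\bar l:=\lceil\log_4\nu\rceil$. We fit $R$ by a change $A$ of the current factor, together with new Burer–Monteiro factors $Z=(Z^0,\dots,Z^{\bar l})$ of any width:
$$D(A,Z)=A_U\Sigma W_V^\top+W_U\Sigma A_V^\top+\sum_l\lambda_lZ^l_UZ_V^{l\top},\qquad f(A,Z)=\|D(A,Z)-R\|_\Omega^2 .$$
The feasible set $\mathcal C$ is defined by
$$|a_v|\le L\sqrt\rho,\qquad |a_v\Sigma|\le L\sqrt\rho\,\Delta,\qquad \|A\Sigma\|_F\le L\Delta,$$
$$\sum_l|z_v^l|^2\le L^2\rho,\qquad \sum_l\lambda_l^2\|Z^l\|_F^2\le L^2\Delta^2 .$$
On $\mathcal C$, every entry of $D$ has magnitude at most $2L^2\rho\Delta$. The problem is convex in $A$ and the lifted matrices $Z^lZ^{l\top}$. Appendix A.2 solves it by projected gradient steps on $A$ and exponentiated gradient steps on $Z$, storing only factors.

> **Algorithm 1.** Input: the observations, $p$, $\mu$, $r$, $T$.
>
> Set $X_0=0$ and $\Delta_k=66\gamma^{-1}2^{-k}\|X^\star\|_\Omega$. For $k=0,\dots,T-1$:
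> 1. Compute an SVD $X_k=U\Sigma V^\top$ with $r$ columns, and set $W=\mathrm{Clip}([U;V])$.
> 2. Set $W\leftarrow\mathrm{Repair}(W,\Delta_k)$.
> 3. With $\Delta=\Delta_k$, find $(A,Z)\in\mathcal C$ such that $f(A,Z)\le\inf_{\mathcal C}f+\beta\Delta^2$.
> 4. Let $X_{k+1}$ be a best rank-$r$ approximation of $W_U\Sigma W_V^\top+D(A,Z)$.
>
> Apply step 1 to $X_T$. For $l=0,\dots,\lceil\log_2n\rceil-1$, set $W\leftarrow\mathrm{Repair}(W,(6K)^l\Delta_T)$.
>
> Output $\hat X_T=W_U\Sigma W_V^\top$.

*Remarks.* (i) All rounds use the same observations. (ii) The cost is $n\cdot\mathrm{poly}(\nu,d,\log n,T)$, with small SVDs and Euclidean projections treated as exact polynomial-time operations. (iii) The method is more elaborate than that of [1], and we make no new claim about the unmodified iteration. The constants are chosen for ease of proof.

## 3 Main Result: Convergence Analysis

**Theorem 1.** *There are universal constants $c_0,c_1,c_2$ with the following property. Let $X^\star$ be $\mu$-incoherent of rank $r$, let $0<\varepsilon\le1$, and observe*
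$$m\ge c_0\,\mu rn\log(e\nu/\varepsilon)$$
*uniformly random entries. With probability at least $1-c_1n^{-10}$, there is a set $\mathcal B^\star$ of at most $\varepsilon(n_1\wedge n_2)$ lines such that, for every $T$,*
$$\|(I-\Pi_{\mathcal B^\star})(\hat X_T-X^\star)\|_F\le c_2n^{17}2^{-T}\|X^\star\|_F,\tag{1}$$
$$\|\hat X_T-X^\star\|_F\le\varepsilon\sigma_1^\star+c_2n^{17}2^{-T}\|X^\star\|_F .\tag{2}$$

We measure progress against a solution set that leaves a few lines free.

**Definition 2.** Let $\mathcal S$ consist of the matrices $\tilde U\Sigma^\star\tilde V^\top$ such that $\|\tilde U\|,\|\tilde V\|\le2$ and $[\tilde U;\tilde V]$ differs from $[U^\star;V^\star]$ in at most $\gamma/\rho$ rows. Put $\operatorname{dist}(X)=\min_{\tilde X\in\mathcal S}\|X-\tilde X\|_F$.

**Theorem 2.** *Under the assumptions of Theorem 1, and with the same probability,*
$$\operatorname{dist}(X_k)\le\gamma\Delta_k\le C2^{-k}\|X^\star\|_F\quad\text{for all }k .$$

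The sample size needed for (1) cannot be reduced.

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $n_1=n_2=n$, $2\le\mu\le n/r$ and $1/n\le\varepsilon\le c/\mu$. Suppose that $p\le\min\{\frac12,\frac1{16}\rho\log(e\nu/\varepsilon)\}$. For every estimator $\hat X$ there is a $\mu$-incoherent $X^\star$ of rank $r$, with nonzero singular values in $[0.9,1.1]$, such that with probability at least $1/2$,*
$$\|(I-\Pi_{\mathcal B})(\hat X-X^\star)\|_F\ge\frac1{10n}\quad\text{for every set $\mathcal B$ of at most $\varepsilon n$ lines.}$$

*Remarks.*

(i) Neither $m$ nor $\mathcal B^\star$ depends on $T$. Relative precision $\delta$ in (1) takes $O(\log(n/\delta))$ rounds. The algorithm does not identify $\mathcal B^\star$.

(ii) For $\varepsilon=1/(2n)$ the set $\mathcal B^\star$ is empty. This gives linear convergence to $X^\star$ from $O(\mu rn\log n)$ entries, at every aspect ratio.

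(iii) The restriction $\varepsilon\lesssim1/\mu$ in Theorem 3 is natural, because a $\mu$-incoherent matrix may be supported on $n/\mu$ columns.

### 3.1 Proof Sketch

All lemmas assume $d\ge\frac12c_0\log(e\nu/\varepsilon)$, with $c_0$ large in terms of $\beta$. We first set aside the poorly sampled lines.

**Lemma 1.** *With probability at least $1-Cn^{-10}$, we have $\bar d\le2d\nu+C\log n$ and the following hold.*

*(a) Suppose that weights $\phi_v\in[0,1]$ have sum $\Phi\le2\gamma/\rho$. Then at most $\beta\Phi$ lines $v$ satisfy $\sum_{u\sim v}\phi_u>\alpha d$.*

*(b) There is a set $\mathcal B^\star$ of at most $\beta\varepsilon^2/(2\rho)$ lines such that every other line has at most $\alpha d$ neighbors in $\mathcal B^\star$. Every row $i\notin\mathcal B^\star$ satisfies*
$$\tfrac p2I\preceq\sum_{j\sim i}v_j^{\star\top}v_j^\star\preceq2pI,\tag{3}$$
*and every column outside $\mathcal B^\star$ satisfies the analogous bound with $U^\star$.*

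Within a round, we compare the factor with an ideal one.

**Definition 3.** A *$\Delta$-reference* for $\Sigma$ is a matrix $W^\star=[U^\star O_U;V^\star O_V]$, with $\|O_U\|,\|O_V\|\le2$, such that $S=\Sigma^\star-O_U\Sigma O_V^\top$ has $\|S\|_F\le\Delta$ and
$$|x\Sigma|\le2|x\Sigma O^\top|+\Delta|x|\quad\text{for all }x\in\mathbb R^r,\ O\in\{O_U,O_V\}.\tag{4}$$
Given a reference, put
$$e_v=|(w_v-w_v^\star)\Sigma|,\qquad\phi_v=\min\Big\{1,\frac{e_v^2}{\rho\Delta^2}\Big\},\qquad\Phi(W,\Delta)=\sum_{v\notin\mathcal B^\star}\phi_v .$$

A reference remains valid when $\Delta$ increases. The potential $\Phi$ is a soft count of inaccurate lines. It starts each round small, and repair corrects almost all the lines it counts.

**Lemma 2.** *If $X=U\Sigma V^\top$ is as in step 1 and $\operatorname{dist}(X)\le\gamma\Delta$, then there is a $\Delta$-reference for which $\Phi(\mathrm{Clip}([U;V]),\Delta)\le2\gamma/\rho$.*

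**Lemma 3.** *Assume the event of Lemma 1 and fix a $\Delta$-reference. Suppose that all $|w_v|\le2\sqrt\rho$ and that $\Phi=\Phi(W,\Delta)\le2\gamma/\rho$. Then there is a set $\mathcal T$ of at most $\beta\Phi$ lines such that the errors $e_v^+$ after $\mathrm{Repair}(W,\Delta)$ satisfy*
$$e_v^+\le3K\Delta\sqrt{\rho\phi_v}\qquad(v\notin\mathcal B^\star\cup\mathcal T).$$

The central step is a regularity condition that holds uniformly over the errors left by repair.

**Definition 4.** A matrix is *flat* if its rows have norm at most $\sqrt\rho$. It is *small* if, in addition, its Frobenius norm is at most $1$. A matrix $N$ is *two-sided* if $N=A_1B_1^\top=A_2B_2^\top$, with $A_1,B_2$ small and $B_1,A_2$ flat. Let
$$\mathcal M=\{U^\star B^\top+AV^{\star\top}+N:\ A,B\text{ small},\ N\text{ two-sided}\}.$$

**Lemma 4.** *With probability at least $1-Cn^{-10}$, every $M\in\mathcal M$ satisfies*
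$$\|M\|_\Omega\le33\|M\|_F+\beta,\qquad\|M\|_F\le33\|M\|_\Omega+\beta .$$

To prove this, we describe $M$ by an unordered list of sampled positions. Each item costs $O(\log(\nu d))$ bits, rather than the $O(\log n)$ bits of an ordered list.

The last two lemmas show that step 3 can be carried out and that a round halves the error bound.

**Lemma 5.** *Step 3 can be performed, with failure probability at most $\pi$, in $\mathrm{poly}(\nu,\bar d,\log n)$ gradient steps on factors of width $\mathrm{poly}(\nu,\bar d,\log(n/\pi))$.*

**Lemma 6.** *Assume the events of Lemmas 1 and 4, and that step 3 succeeds. If $\operatorname{dist}(X_k)\le\gamma\Delta_k$, then $\operatorname{dist}(X_{k+1})\le\gamma\Delta_k/2$.*

## 4 Related Work

Candès and Tao [5] showed that order $\mu rn\log n$ entries are necessary for full recovery. Hariri [3] and Yan et al. [4] recently proved that nuclear norm minimization attains this order.

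Among nonconvex methods, Tong, Ma and Chi [6] removed $\kappa$ from the iteration count by preconditioning. Cai, Lu and You [7] reached $O(\mu rn\log n\log(2\mu r\kappa))$ samples with a multiscale initialization. The best previous bound we know is that of Hariri [2], whose iteration converges geometrically from $O(\mu rn\log n)$ reused samples. Theorem 1 matches this at its endpoint and extends it to the sparser samples that [2] does not cover. Where both apply, the algorithm of [2] is faster and does not need $\mu$.

Less is known below the full recovery threshold. Keshavan, Montanari and Oh [8] obtain root mean square error $O(\sqrt{nr/m})$ relative to the largest entry. Gamarnik, Li and Zhang [9] obtain Frobenius accuracy $\varepsilon$ from $O(n\log^2(1/\varepsilon))$ entries on random regular graphs, for bounded rank and condition number. Both bounds leave a positive error at a fixed sample size.

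Kelner et al. [10] complete 99% of the rows and columns without incoherence. They use $nr^{1+o(1)}$ entries, up to logarithmic factors in the dimension and the precision. The idea of alternating partial progress with repair by regression is theirs. We implement it on one sample whose size per row depends on neither the dimension nor the precision.

Several other ingredients are borrowed. The lifted factor and row clipping follow [1, 11], and stagewise removal of $\kappa$ goes back to [12, 13]. Shrinking a set of errors by expansion is familiar from expander codes [14].

Lemma 4 combines sample compression [15], the log-determinant potential of online learning [16, 17], and level sets in the manner of Haviv and Regev [18]. An entropic descent argument for restricted isometry of subsampled transforms appears in [19]. Earlier bounds of this type for max-norm balls [20] carry additional logarithmic factors.

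## 5 Conclusion

A factored first-order method converges linearly to all but an $\varepsilon$ fraction of the lines of a square incoherent matrix from $O(\mu rn\log(e\mu r/\varepsilon))$ entries. This order is optimal for $1/n\le\varepsilon\le c/\mu$. We do not know whether plain projected gradient descent has the same property. We also leave open whether the weaker conclusion (2) needs only $O(\mu rn\log(e/\varepsilon))$ entries.

## Appendix A: Technical Lemmas

### A.1 Proof of Lemma 1

The degree bound follows from Chernoff's inequality. We also use the binomial tail bound $\Pr(Y\ge x)\le(e\,\mathbb EY/x)^x$.

**(a)** Suppose the claim fails. Then $\Phi>\alpha d\ge1$. Put $s=\lceil\Phi\rceil$, and choose a set $\mathcal T$ of $t=\lfloor\beta\Phi\rfloor+1$ offending lines. Then
$$\beta s/2\le t\le s,\qquad\rho s\le4\gamma\le(\alpha/2e)^2 .$$
A linear function on $\{\phi\in[0,1]^{n_1+n_2}:\sum\phi_v\le s\}$ is maximized at an indicator. So some set $\mathcal J$ of at most $s$ lines crosses $\mathcal T$ in at least $\alpha dt/2$ distinct observed entries.

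For fixed $\mathcal T$ and $\mathcal J$, this has probability at most
$$(2e\rho s/\alpha)^{\alpha dt/2}\le(\rho s)^{\alpha\beta ds/8}.$$
There are at most $(2en/s)^{2s}=(2e\nu/(\rho s))^{2s}$ pairs of sets. For large $c_0$, the total probability for a given $s$ is therefore at most
$$(\rho s)^{12s\log(e\nu)}\le\rho^{12\log(e\nu)}\le(\rho/\nu)^{12}=n^{-12}.$$
Here we used $\rho\le\rho s\le1/e$. Now sum over $s\le n$.

**(b)** We use the matrix Chernoff inequality [21, Theorem 1.1]. For independent positive semidefinite $r\times r$ summands of norm at most $\rho$ and total mean $pI$, it shows that the spectrum of the sum leaves $[p/2,2p]$ with probability at most $q=2re^{-d/8}$. So the rows violate (3) independently, each with probability at most $q$.

Let $x=\beta\varepsilon^2/(8\rho)$ and $k=\lfloor x\rfloor+1$. Since $r\le\nu$, our assumption on $d$ gives $q\le(x/en)^{13}$. The probability that at least $k$ rows violate (3) is at most
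$$(enq/k)^k\le(k/en)^{12k}\le n^{-12}.$$
The same holds for columns. Outside these events, the set $\mathcal B_0$ of violating lines has size at most $2x$.

Starting from $\mathcal B_0$, repeatedly add a line that has more than $\alpha d$ neighbors in the current set. If $\mathcal B_0$ is empty, nothing is added. Otherwise the set cannot reach size $2|\mathcal B_0|$, since (a) applied to its indicator would give $|\mathcal B_0|\le2\beta|\mathcal B_0|$. Let $\mathcal B^\star$ be the final set. ∎

### A.2 Proof of Lemma 5

Rescale so that $\Delta=1$. Let $Q$ be block diagonal, with blocks $L^{-2}\lambda_l^2Z^lZ^{l\top}$ and one scalar slack block. The last constraint of $\mathcal C$ becomes $Q\succeq0$, $\operatorname{tr}Q=1$. Both $D$ and $q_v=\sum_l|z_v^l|^2$ are linear in $(A\Sigma,Q)$.

With $\theta=4L^2\rho$, we drop the constraints $q_v\le L^2\rho$ and minimize the convex function
$$\tilde f=\frac2p\sum_{(i,j)\in\Omega}h_\theta(D_{ij}-R_{ij})+\frac{2\theta\bar d}p\sum_v(q_v-L^2\rho)_+ .$$
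On $\mathcal C$ we have $\tilde f=f$.

Shrinking the overlong rows of $Z$ to length $L\sqrt\rho$ changes $D_{ij}$ by at most
$$\sqrt{q_iq_j}-\sqrt{(q_i\wedge L^2\rho)(q_j\wedge L^2\rho)}\le(q_i-L^2\rho)_++(q_j-L^2\rho)_+ .$$
Since $h_\theta$ is $\theta$-Lipschitz, shrinking does not increase $\tilde f$, and it produces a point of $\mathcal C$. It thus suffices to minimize $\tilde f$ to accuracy $\beta$.

Put $G=C\nu\bar d$. Because $\lambda_l^{-2}\le4\nu$ and $\|W\|_F^2\le8\nu$, the gradient in $A\Sigma$ has Frobenius norm at most $G$. The subgradient in $Q$ is a sparse symmetric matrix whose absolute row sums are at most $G$.

Run $\bar s$ steps with $\eta=1/(G\sqrt{\bar s})$, writing $(G^s,H^s)$ for the subgradient used at step $s$. Update $A\Sigma$ by projected gradient descent. The projection separates over rows once a single Lagrange multiplier is fixed. Put
$$Q^s\propto\exp\Big(-\eta\sum_{s'<s}H^{s'}\Big),\qquad\operatorname{tr}Q^s=1 .$$
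For arbitrary sequences with $\|G^s\|_F,\|H^s\|\le G$, the regret bounds for projected gradient descent [22] and matrix multiplicative weights [23] give
$$\frac1{\bar s}\sum_s\Big(\langle G^s,(A^s-A)\Sigma\rangle+\langle H^s,Q^s-Q\rangle\Big)\le\frac{CG\log n}{\sqrt{\bar s}}$$
for every feasible $(A,Q)$.

As in [23], we never form $Q^s$. In each non-slack block, multiply $\exp(-\frac\eta2\sum_{s'<s}H^{s'})$ by a fresh Gaussian matrix of width $w=\lceil C\zeta^{-2}\log(n\bar s/\pi)\rceil$ and entry variance $1/w$. Let $\hat Q^s$ consist of the Gram matrices of these factors and the slack block, normalized to trace one. The subgradient $(G^s,H^s)$ is evaluated at $(A^s,\hat Q^s)$.

By the Johnson–Lindenstrauss lemma, with probability at least $1-\pi$,
$$|\hat Q^s_{uv}-Q^s_{uv}|\le C\zeta(Q^s_{uu}+Q^s_{vv})\quad\text{for all }s,u,v .$$
The exponent has norm at most $\sqrt{\bar s}$, so this remains true if the exponential is replaced by its Taylor polynomial of degree $C(\sqrt{\bar s}+\log(1/\zeta))$. Consequently $|\langle H^s,\hat Q^s-Q^s\rangle|\le C\zeta G$.

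By convexity, the average of the points $(A^s,\hat Q^s)$ is suboptimal by at most $CG(\zeta+\log n/\sqrt{\bar s})$. Take $\zeta=\beta/(2CG)$ and $\bar s=\lceil(2CG\log n/\beta)^2\rceil$. Concatenating the rescaled factors of the $\hat Q^s$ gives a factor of the average. ∎

## Appendix B: Initialization and Repair

### B.1 Proof of Lemma 2

Choose $\tilde X=\tilde U\Sigma^\star\tilde V^\top\in\mathcal S$ such that $E=X-\tilde X$ has $\|E\|_F\le\gamma\Delta$. The unaltered rows give $\tilde U^\top\tilde U\succeq(1-\gamma)I$. So the pseudoinverse satisfies $\|\tilde U^\dagger\|\le2$, and likewise $\|\tilde V^\dagger\|\le2$.

Set $O_U=\tilde U^\dagger U$ and $O_V=\tilde V^\dagger V$. Then $S=-\tilde U^\dagger E\tilde V^{\dagger\top}$, so $\|S\|_F\le4\gamma\Delta\le\Delta$. Also,
$$\Sigma O_V^\top=U^\top X\tilde V^{\dagger\top}=U^\top\tilde U\Sigma^\star+U^\top E\tilde V^{\dagger\top}.\tag{5}$$
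Splitting along the column space of $\tilde V$ gives
$$x\Sigma V^\top=x\Sigma O_V^\top\tilde V^\top+xU^\top E(I-\tilde V\tilde V^\dagger).$$
This proves (4) for $O_V$. The case of $O_U$ is symmetric.

Next, $(U-\tilde UO_U)\Sigma=(I-\tilde U\tilde U^\dagger)EV$, and similarly for $V$. For $W=[U;V]$, the unaltered lines therefore have $\sum e_v^2\le2\gamma^2\Delta^2$. Clipping projects $w_v\Sigma$ onto a convex set that contains $w_v^\star\Sigma$, so it increases no $e_v$. Hence $\Phi\le(\gamma+2\gamma^2)/\rho\le2\gamma/\rho$. ∎

### B.2 Proof of Lemma 3

Apply Lemma 1(a) to the weights $\phi_v\mathbf 1\{v\notin\mathcal B^\star\}$, and let $\mathcal T$ be the set of offending lines. By symmetry, it suffices to consider a row $i\notin\mathcal B^\star\cup\mathcal T$. It satisfies (3) and $\sum_{j\sim i}\phi_j\le2\alpha d$.

Put $\tau=\rho\Delta$. We claim that, for $|w|\le2\sqrt\rho$,
$$g_{i,\Delta}(w)\le g_{i,\Delta}(w_i^\star)+d\tau^2\quad\Longrightarrow\quad|(w-w_i^\star)\Sigma|\le K\sqrt\rho\,\Delta .\tag{6}$$
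By convexity, it is enough to rule out the left side when $x=w-w_i^\star$ has $|x\Sigma|=K\sqrt\rho\,\Delta$.

Let $z=x\Sigma O_V^\top$ and $y_j=\langle z,v_j^\star\rangle$. Since $|x|\le4\sqrt\rho$, (4) gives $|z|\ge K\sqrt\rho\,\Delta/4$. Thus
$$|y_j|\le2K\tau,\qquad\sum_{j\sim i}y_j^2\ge K^2d\tau^2/32 .$$
Call a neighbor $j$ *wild* if $\phi_j=1$, and *tame* otherwise. There are at most $2\alpha d$ wild neighbors, so $\sum_{\rm tame}y_j^2\ge K^2d\tau^2/64$.

The residuals at $w$ and at $w_i^\star$ are $y_j+\xi_j(w)$ and $\xi_j(w_i^\star)$, where
$$\xi_j(w')=w'\Sigma(w_j-w_j^\star)^\top-u_i^\star Sv_j^{\star\top}.$$
For either choice of $w'$, (3) gives
$$\sum_{\rm tame}\xi_j(w')^2\le8\tau^2\sum_{j\sim i}\phi_j+4d\tau^2\le5d\tau^2 .$$

The Huber loss satisfies $h_\tau(y+\xi)\ge\frac12h_\tau(y)-\frac12\xi^2$. It also satisfies $h_\tau(y)\ge y^2/(4K)$ when $|y|\le2K\tau$. So the tame neighbors contribute at least $(K/512-5)d\tau^2$ to $g_{i,\Delta}(w)-g_{i,\Delta}(w_i^\star)$.

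Each wild neighbor contributes at least $-\tau|x\Sigma w_j^\top|\ge-2K\tau^2$. The total is therefore at least
$$(K/512-5-4\alpha K)\,d\tau^2=3d\tau^2,$$
which proves (6). The same proof applies to every $\Delta'\ge\Delta$, because the reference stays valid and the $\phi_j$ do not increase.

For a convex function with $\Lambda$-Lipschitz gradient, $s$ projected gradient steps of size $1/\Lambda$ reach a value at most $\Lambda\delta^2/(2s)$ above that of any feasible point within distance $\delta$ of the start. Here $\Lambda=4\rho\bar d$.

A phase that starts within $2K\sqrt\rho\,\Delta'$ of $w_i^\star\Sigma$ therefore ends with excess at most $d(\rho\Delta')^2$. By (6), it ends within $K\sqrt\rho\,\Delta'$. The first phase starts within $4\sqrt\rho\|\Sigma\|\le2K\sqrt\rho\,\Delta'$. By induction,
$$|(\hat w_i-w_i^\star)\Sigma|\le K\sqrt\rho\,\Delta .$$

If $w_i$ is replaced, then $e_i>K\sqrt\rho\,\Delta\ge e_i^+$. If it is kept, then $e_i^+=e_i\le3K\sqrt\rho\,\Delta$. In both cases $e_i^+\le\min\{e_i,3K\sqrt\rho\,\Delta\}\le3K\Delta\sqrt{\rho\phi_i}$. ∎

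## Appendix C: Regularity Condition

Let $\Omega'$ be an independent copy of $\Omega$, and put $\Gamma=\Omega\cup\Omega'$. With probability at least $1-n^{-12}$ we have $|\Gamma|\le4pn^2$. Fix such a $\Gamma$. The *levels* are the numbers $t=\rho2^{-k}$ with $0\le k\le\lceil\log_2(\nu\sqrt d)\rceil$. The smallest level satisfies $t_{\min}\le1/(n\sqrt d)$.

### C.1 Compressing a member of $\mathcal M$

Let $M=U^\star B^\top+AV^{\star\top}+N\in\mathcal M$. We pass through the levels in decreasing order. At level $t$, we update an approximation of each summand until it is accurate to within $t$ on $\Gamma$.

**The first two summands.** Start from $\hat A=0$. Whenever some $(i,j)\in\Gamma$ has $|\langle a_i-\hat a_i,v_j^\star\rangle|>t$, add $\pm tv_j^\star/\rho$ to $\hat a_i$, using the sign of this inner product. This lowers $\|A-\hat A\|_F^2$ by at least $t^2/\rho$. So the sum of $t^2$ over all updates is at most $\rho$. Treat $B$ in the same way.

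**Splitting $N$.** Write $N=A_1B_1^\top=A_2B_2^\top$ as in Definition 4. Round the row norms of $A_1$ and $B_2$ up to the grid $\{\sqrt\rho\,2^{-l}:0\le l\le\bar l\}$. This gives each line a weight $x_v$, and $\sum_vx_v^2\le10$.

As $y$ ranges over the grid, the rectangles
$$\{i:x_i=y\}\times\{j:x_j\ge y\},\qquad\{i:x_i>y\}\times\{j:x_j=y\}$$
partition the entries. Use the first factorization on rectangles of the first kind, and the second on the others. On each rectangle we then have
$$N_{ij}=\theta\langle\xi_i,\xi_j\rangle,\qquad\theta=\sqrt\rho\,y,\qquad|\xi_v|\le1 .$$
Set $\xi_v=0$ for lines that do not meet the rectangle. Then
$$\sum_{\text{rectangles}}\theta^2\sum_v|\xi_v|^2\le2\rho\sum_v\sum_{y\le x_v}y^2\le27\rho .\tag{7}$$

**One rectangle.** Let $G=I+(\langle\xi_u,\xi_v\rangle)_{u,v}$. We maintain a positive definite matrix $P$, initially $I$, with potential
$$\Psi(P)=\operatorname{tr}(PG)-\log\det(PG)-(n_1+n_2)\ge0 .$$
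Initially $\Psi(I)\le\sum_v|\xi_v|^2$.

At levels $t>\theta$, do nothing. At a level $t\le\theta$, put $s=t/\theta$. For $(i,j)\in\Gamma$, let $\omega$ be the sum or the difference of the coordinate vectors of lines $i$ and $j$, and write
$$g=\omega^\top G\omega\in[2,6],\qquad c=\omega^\top P^{-1}\omega .$$
Whenever $|c-g|>s$, add $\eta\omega\omega^\top$ to $P$, where $\eta=\operatorname{sign}(c-g)\,s/72$. The potential changes by $\eta g-\log(1+\eta c)$. There are two cases.

- If $c>g+s$, the change is at most $\eta g-\log(1+\eta(g+s))\le-\eta s+25\eta^2$.
- If $c<g-s$, then $|\eta|c\le1/12$. So $P$ stays positive definite, and the change is at most $-|\eta|s+36\eta^2$.

Either way, $\Psi$ falls by at least $s^2/144$. So the sum of $t^2$ over these updates is at most $144\theta^2\sum_v|\xi_v|^2$.

When no update is available, polarization shows that $\theta(P^{-1})_{ij}$ is within $t/2$ of $\theta\langle\xi_i,\xi_j\rangle$ on $\Gamma$. Replace values of magnitude at most $t/2$ by zero. The result vanishes outside the rectangle and has error at most $t$ inside it. Both properties also hold when $t>\theta$, where the approximation is zero.

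**Counting.** The rectangles are disjoint. So the sum $M_t$ of all approximations at the end of level $t$ satisfies
$$|M_t-M|\le3t\quad\text{on }\Gamma .$$
Let $\ell_t$ be $\lceil1/\rho\rceil$ plus the number of updates at levels at least $t$. By (7) and a geometric sum,
$$\sum_tt^2\ell_t\le C\rho .\tag{8}$$

An update is specified by a position in $\Gamma$, a summand or rectangle label, a level, and at most two signs. There are $b\le C|\Gamma|\log^2(\nu d)$ possibilities. Updates are additive, so $M_t$ is determined by $t$ and the *multiset* of updates made so far.

Note that $\rho|\Gamma|\le4d\nu^2$. For given $t$ and $\ell_t=\ell\ge1/\rho$, the number of possible $M_t$ is therefore at most
$$\binom{b+\ell}{\ell}\le\big(e(1+b\rho)\big)^\ell\le(\nu d)^{C\ell}.\tag{9}$$
These families depend only on $\Gamma$ and $X^\star$.

### C.2 Proof of Lemma 4

Condition on $\Gamma$ and $\Omega\cap\Omega'$. Each remaining position of $\Gamma$ belongs to $\Omega$ or to $\Omega'$ by an independent fair choice. For a fixed $\mathcal E\subseteq\Gamma$, Hoeffding's inequality shows that $|\mathcal E\cap\Omega|$ and $|\mathcal E\cap\Omega'|$ differ by at most $\sqrt{2x|\mathcal E|}$, except with probability $2e^{-x}$. In that case
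$$|\mathcal E\cap\Omega|\le2|\mathcal E\cap\Omega'|+3x,\tag{10}$$
and the same holds with the two samples exchanged.

Apply this to all possible sets $\mathcal E_t=\{|M_t|\ge4t\}$, with $x=C\ell_t\log(\nu d)$. By (9), for large $C$ the total failure probability is at most $(\nu d)^{-12/\rho}$. This is at most $n^{-12}$, because $(n/\nu)\log(e\nu)\ge\log n$ for $1\le\nu\le n$.

On $\Gamma$ we have $\{|M|\ge7t\}\subseteq\mathcal E_t\subseteq\{|M|\ge t\}$. Since $|M_{ij}|\le3\rho$, the function $\psi=\sum_tt^2\mathbf 1_{\mathcal E_t}$ satisfies
$$\psi_{ij}\le\tfrac43M_{ij}^2,\qquad M_{ij}^2\le196\psi_{ij}+49t_{\min}^2 .$$
Multiply (10) by $t^2/p$, sum over the levels, and use (8). For all $M\in\mathcal M$ we obtain
$$\|M\|_\Omega^2\le523\|M\|_{\Omega'}^2+\frac{C\log(\nu d)}d,\tag{11}$$
together with the exchanged inequality. These hold with probability at least $1-2n^{-12}$.

It remains to remove $\Omega'$. For a fixed $M\in\mathcal M$, the variance of $\|M\|_{\Omega'}^2$ is at most $9\|M\|_F^2/d$. By Chebyshev's inequality, with probability at least $1/2$,
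$$\big|\|M\|_{\Omega'}^2-\|M\|_F^2\big|\le\tfrac12\|M\|_F^2+9/d .\tag{12}$$
For large $c_0$, inequality (11), its exchanged form and (12) together imply both conclusions of the lemma for $M$.

For each $\Omega$ that violates the lemma, choose a violating $M$. With conditional probability at least $1/2$, (12) holds for this $M$, and so one form of (11) fails. The lemma therefore fails with probability at most $4n^{-12}$. ∎

### C.3 Restriction to a few lines

The class $\mathcal M$ is symmetric, and concatenating factors shows that it is convex. Every line of a member has norm at most $3\sqrt\rho$.

Restricting a member to at most $1/\rho$ rows gives a member of $2\mathcal M$. Indeed, the restricted $U^\star$ is small, so the first summand becomes two-sided, while the other two keep their form. The same holds for columns. By inclusion and exclusion, $\Pi_{\mathcal B}M\in8\mathcal M$ whenever $|\mathcal B|\le1/\rho$.

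On the event of Lemma 4, it follows that
$$\|\Pi_{\mathcal B}M\|_F\le3\sqrt{\rho|\mathcal B|},\qquad\|\Pi_{\mathcal B}M\|_\Omega\le C\big(\sqrt{\rho|\mathcal B|}+\beta\big)\tag{13}$$
for all $M\in\mathcal M$ and all $\mathcal B$ with $|\mathcal B|\le1/\rho$.

## Appendix D: Linear Convergence

### D.1 Proof of Lemma 6

Rescale so that $\Delta_k=1$, and keep the notation of Appendix B.1. Let $W$ be the factor after step 2, and let $\mathcal B=\mathcal B^\star\cup\mathcal T$, with $\mathcal T$ from Lemma 3. Put $F=W-W^\star$, and obtain $\bar F$ from $F$ by zeroing the rows indexed by $\mathcal B$. Lemmas 1–3 give
$$|\mathcal B|\le\beta/\rho,\qquad|f_v|\le4\sqrt\rho,\qquad|\bar f_v\Sigma|\le3K\sqrt\rho,\qquad\|\bar F\Sigma\|_F\le3K .\tag{14}$$

**Feasible corrections lie in $C\mathcal M$.** For $(A,Z)\in\mathcal C$, write
$$A_U\Sigma W_V^\top=(A_U\Sigma O_V^\top)V^{\star\top}+A_U\Sigma\bar F_V^\top+(A_U\Sigma)(F_V-\bar F_V)^\top .$$
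Up to constant factors, the first term is a small matrix times $V^{\star\top}$. The second is two-sided, since $\Sigma$ can be attached to either factor. The third is a product of two small matrices, so it is also two-sided.

The term $W_U\Sigma A_V^\top$ is handled symmetrically. The sum $\sum_l\lambda_lZ_U^lZ_V^{l\top}$ is $L^2$ times a two-sided matrix, since the $\lambda_l$ can be attached to either factor. Hence $D(A,Z)\in C\mathcal M$.

**An ideal correction is feasible.** We have the identity
$$X^\star-W_U\Sigma W_V^\top=-F_U\Sigma W_V^\top-W_U\Sigma F_V^\top+U^\star SV^{\star\top}+F_U\Sigma F_V^\top .\tag{15}$$
Using an SVD of $S$, write
$$U^\star SV^{\star\top}+\bar F_U\Sigma\bar F_V^\top=Y_U\Theta Y_V^\top,$$
where $\Theta$ is diagonal and nonnegative. By (14), we may take
$$|y_v|^2\le17\rho,\qquad|y_v\Theta|^2\le10K^2\rho,\qquad\|Y\Theta\|_F^2\le10K^2 .$$

For a column of $Y$ with weight $\theta$, let $\lambda_l$ be the smallest scale that is at least $\min(\theta,1)$. Multiply the column by $\sqrt{\theta/\lambda_l}$ and place it in $Z^l$. Then
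$$\theta/\lambda_l\le1+\theta^2,\qquad\lambda_l\theta\le2\theta^2+1/\nu .$$
The resulting $Z^\circ$ has squared row norms at most $(17+10K^2)\rho$, and $\sum_l\lambda_l^2\|Z^{\circ l}\|_F^2\le20K^2+34$. So $(-\bar F,Z^\circ)\in\mathcal C$.

By (15), the matrix $D^\circ=D(-\bar F,Z^\circ)$ agrees with $X^\star-W_U\Sigma W_V^\top$ off the lines of $\mathcal B$.

**The target is close to $D^\circ$.** Truncation changes no entry off the lines of $\mathcal B$. Let $\mathcal H$ be the set of heavy lines, and let $\mathcal B_1$ be the set of lines with more than $\alpha d$ neighbors in $\mathcal B$. Lemma 1(a) gives $|\mathcal B_1|\le\beta/\rho$.

On a line outside $\mathcal B\cup\mathcal B_1$, the truncated entries that cross $\mathcal B$ contribute at most $4L^4\rho$ to the squared $\Omega$-norm. If this line is heavy and $\beta$ is small, then $D^\circ$ has squared $\Omega$-norm at least $\frac12\beta^{-1/2}\rho$ on it.

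For any set $\mathcal H'$ of at most $1/\rho$ such lines, (13) gives
$$\tfrac12\beta^{-1/2}\rho|\mathcal H'|\le2\|\Pi_{\mathcal H'}D^\circ\|_\Omega^2\le C(\rho|\mathcal H'|+\beta^2).$$
For small $\beta$, this forces $|\mathcal H'|\le\beta/\rho<\lfloor1/\rho\rfloor$. So there are at most $\beta/\rho$ such lines in all, and $|\mathcal H\cup\mathcal B|\le3\beta/\rho$.

On $\Omega$, the matrices $R$ and $D^\circ$ agree off the lines of $\mathcal H\cup\mathcal B$. By the construction of $R$,
$$\|\Pi_{\mathcal H\cup\mathcal B}R\|_\Omega^2\le|\mathcal B|\beta^{-1/2}\rho\le\beta^{1/2}.$$
Applying (13) to $D^\circ$ now yields $\|R-D^\circ\|_\Omega\le C\beta^{1/4}$.

The correction $D$ found in step 3 therefore satisfies $\|D-D^\circ\|_\Omega\le C\beta^{1/4}$. Since $D-D^\circ\in C\mathcal M$, Lemma 4 gives
$$\|D-D^\circ\|_F\le C\beta^{1/4}.\tag{16}$$

**A nearby member of $\mathcal S$.** Let $U'$ and $V'$ agree with $U^\star$ and $V^\star$ outside $\mathcal B$. On $\mathcal B$, put
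$$u_i'=w_iU^\top\tilde U,\qquad v_j'=w_jV^\top\tilde V .$$
These rows have norm at most $4\sqrt\rho$. Thus $\|U'\|,\|V'\|\le1+4\sqrt\beta\le2$, and $X'=U'\Sigma^\star V'^\top$ belongs to $\mathcal S$.

The matrix $W_U\Sigma W_V^\top+D^\circ-X'$ vanishes off the lines of $\mathcal B$. For $i\in\mathcal B$ and $j\notin\mathcal B$, (5) gives
$$w_i\Sigma w_j^\top-X'_{ij}=w_i\Sigma\bar f_j^\top+w_iU^\top E\tilde V^{\dagger\top}v_j^{\star\top}.$$
For each $i$, this vector indexed by $j$ has norm at most $C\sqrt\rho$. The case $i\notin\mathcal B$, $j\in\mathcal B$ is symmetric. For $i,j\in\mathcal B$, the difference equals $w_iU^\top EVw_j^\top$, which has magnitude at most $4\rho$.

Also $\|\Pi_{\mathcal B}D^\circ\|_F\le C\sqrt\beta$ by (13). Combining these bounds with (16),
$$\|W_U\Sigma W_V^\top+D-X'\|_F\le C\beta^{1/4}.$$
Since $X'$ has rank at most $r$, step 4 at most doubles this distance. Choose $\beta$ so that $2C\beta^{1/4}\le\gamma/2$. ∎

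### D.2 Proof of Theorem 2

Assume the events of Lemmas 1 and 4, and use Lemma 5 in round $k$ with $\pi=2^{-k}n^{-10}$. Since $X^\star/\|X^\star\|_F\in\mathcal M$, Lemma 4 gives
$$\|X^\star\|_F\le66\|X^\star\|_\Omega=\gamma\Delta_0\le C\|X^\star\|_F .$$
As $X^\star\in\mathcal S$, we have $\operatorname{dist}(X_0)\le\gamma\Delta_0$. Lemma 6 and induction finish the proof. ∎

### D.3 Proof of Theorem 1

Take $\mathcal B^\star$ from Lemma 1. Its size is at most $\beta\varepsilon^2/(2\rho)\le\varepsilon(n_1\wedge n_2)$.

Apply Lemma 2 to $X_T$, and keep this reference during the final repairs. Let $\Phi_l$ be the potential after $l$ repairs, measured at tolerance $(6K)^l\Delta_T$. Then $\Phi_0\le2\gamma/\rho<n$, and Lemma 3 gives
$$\Phi_{l+1}\le\beta\Phi_l+\frac{9K^2}{36K^2}\Phi_l\le\tfrac12\Phi_l .$$
The final potential is therefore below $1$, at tolerance
$$\Delta'=(6K)^{\lceil\log_2n\rceil}\Delta_T\le(2n)^{16}\Delta_T .$$

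Let $\bar F$ be $W-W^\star$ with the rows in $\mathcal B^\star$ zeroed. No term of the final potential equals $1$, so $\|\bar F\Sigma\|_F\le\sqrt\rho\,\Delta'\le\Delta'$. Off the lines of $\mathcal B^\star$,
$$\hat X_T-X^\star=\bar F_U\Sigma W_V^{\star\top}+W_U\Sigma\bar F_V^\top-U^\star SV^{\star\top}.$$
Since $\|W_V^\star\|\le2$ and $\|W_U\|\le2\sqrt n$, the right side has Frobenius norm at most $5\sqrt n\,\Delta'$. This proves (1).

Now consider a line in $\mathcal B^\star$. Its norm in $X^\star$ is at most $\sqrt\rho\,\sigma_1^\star$. In $\hat X_T$, its entries that cross lines outside $\mathcal B^\star$ have total norm at most $2\sqrt\rho(2\|\Sigma\|+\Delta')$. Each of its other entries has magnitude at most $4\rho\|\Sigma\|$. Because $\|\Sigma\|\le4\sigma_1^\star+\Delta_T$,
$$\|\Pi_{\mathcal B^\star}(\hat X_T-X^\star)\|_F\le C\sqrt{\rho|\mathcal B^\star|}\,(\sigma_1^\star+\Delta')\le\varepsilon(\sigma_1^\star+\Delta')$$
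for small $\beta$. This proves (2). ∎

## Appendix E: Proof of the Lower Bound

We adapt the block construction of [5] to prove Theorem 3. Let $s=\lceil1/\rho\rceil\le2/\rho$, so that $rs\le n$. Let the columns of $V_0$ be the normalized indicators of $r$ disjoint blocks of $s$ coordinates. Let $U_0\in\mathbb R^{n\times r}$ have orthonormal columns and rows of equal norm $\sqrt{r/n}$. For a matrix $\Xi$ of independent random signs, put
$$X^\star=\Big(U_0+\frac{\Xi}{10\sqrt{nr}}\Big)V_0^\top .$$
Its nonzero singular values lie in $[0.9,1.1]$. The squared row norms of its left and right singular matrices are at most $2r/n$ and $1/s$, respectively. So it is $\mu$-incoherent.

The assumptions give $d\le\frac18\log(r/\varepsilon)$. Row $i$ thus has no observation in block $k$ with probability
$$(1-p)^s\ge e^{-4d}\ge\sqrt{\varepsilon/r}.$$
Given the observations and the estimator's randomness, the signs $\Xi_{ik}$ of such pairs are independent and uniform.

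For each such pair, at least one value of the sign makes $\hat X$ wrong by at least $1/(10\sqrt{nrs})\ge1/(10n)$ on at least half of the $s$ entries. Designate one such value, and call the pair *lost* if the sign takes it. Pairs are then lost independently, each with probability at least $\frac12\sqrt{\varepsilon/r}$.

Fix a set of at most $\varepsilon n$ columns. The number of blocks of which it contains at least half is at most $2\varepsilon n/s\le r/2$. Each row independently has a lost pair in one of the remaining blocks with probability at least $1-e^{-\sqrt\varepsilon/4}\ge\sqrt\varepsilon/8$. Such a row has a wrong entry outside the chosen columns.

By Chernoff's inequality, at least $\sqrt\varepsilon\,n/16>\varepsilon n$ rows have this property, except with probability $e^{-\sqrt\varepsilon n/64}$. There are at most $(e/\varepsilon)^{\varepsilon n}$ sets of columns. For small $c$, the union bound is at most $e^{-\sqrt\varepsilon n/128}\le1/2$, where we used $n\ge1/\varepsilon$.

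Outside this event, no set of $\varepsilon n$ lines covers all the wrong entries. Averaging over $\Xi$ gives a fixed $X^\star$ with the required property. ∎
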